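\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathcal P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{EULERIAN LOCKING AND DEMAND PEAKS IN COMPLETE MINORITY GAMES WITH PROPORTIONAL PAYOFF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minority game with real histories and the payoff $g(x)=x$.
We find an exact Lyapunov function for complete populations, in which every combination of $S$ strategies is held by the same number, at least two, of the $N$ agents.
For every memory $m$ and every $S\ge2$ we prove that such a game, started from zero utilities, almost surely locks in finite time onto an Euler circuit of the de~Bruijn graph.
The demand then has least period $2^{m+1}$, and we characterize all limit cycles.
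For $S=2$ the variance on every cycle lies between $N^2/(4\cdot2^m)$ and $N^2/(3\cdot2^m)$.
For $S=2,3$ every cycle has peaks of height at least $cN$, with $c>0$ independent of $m$, and a bounded number of peaks per period carries all but an arbitrarily small part of the variance.
For randomly drawn strategies, with $m,S$ fixed and $N\to\infty$, the same cycles appear for $o(\sqrt N)$ steps after a generic start. They appear at almost all times if noise of order strictly between $N^{3/4}$ and $N$ is added to the demand.
\end{abstract}

\noindent{\it Keywords:} Minority game, Lyapunov function, de Bruijn graph, subset sums

\section{Introduction}

The minority game (MG) of Challet and Zhang \cite{cz} is in its efficient regime when agents are numerous and their memory $m$ is short.
The aggregated demand then fluctuates strongly \cite{savit} and is correlated with period $2\cdot2^m$ \cite{zheng,liaw}.
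For the steplike payoff the mechanism is known: a history which returns tends to produce the opposite outcome.
Jefferies, Hart and Johnson \cite{jhj} related this to Euler circuits of the de~Bruijn graph.
Acosta {\it et al.} \cite{acosta} proved a strict period-two rule for the population containing every possible agent.

The proportional payoff is harder, because the size of the demand is fed back into the utilities.
For random strategies, ref.~\cite{jhj} reports imperfect alternation and long, run-dependent periods.
Wawrzyniak and Wi\'slicki \cite{ww} considered populations so large that all combinations of strategies can be treated as equally frequent.
From simulations and a heuristic analysis they concluded that the game follows an Euler path, and that one history produces peaks of height $N(1-2^{1-S})$ with frequency $2^{-m}$.
Their later paper \cite{ww2} shows that many attractors are possible.
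We know of no proof that every trajectory reaches an Euler circuit.
It has also been unclear why peaks of order $N$ should survive as $m$ grows, since crowd--anticrowd and mean-field estimates \cite{hart,manuca} give a variance of only about $N^2/(3\cdot 2^m)$.

We answer both questions for complete populations, the second one for $S=2,3$.
Periodicity follows from a Lyapunov function, similar in spirit to the energy of Goles and Olivos for threshold networks \cite{goles}.
It forces the game to become an Eulerian walker in the sense of ref.~\cite{pddk}.
The peaks have an arithmetic origin: the demand levels on a cycle must be pairwise different, and we show that too many small levels cannot all be different.
The exact height proposed in ref.~\cite{ww} holds on some cycles and fails on others.

\section{Formal definition of the game}

A history $\mu$ is the sequence of the last $m\ge1$ minority actions, so there are $P=2^m$ histories.
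A strategy is a vector $\beta\in\{-1,1\}^P$, where $\beta_\mu$ is the action it recommends after $\mu$.
Each of $N$ agents holds an ordered list of $S\ge2$ strategies.
At time $t$ agent $n$ uses a strategy $\alpha_n'(t)$ of highest utility in its list.
Ties are broken uniformly and independently.
The demand, the minority action and the utilities obey
\begin{equation}
A(t)=\sum_{n=1}^N\alpha'_n(t)_{\mu(t)},\quad a^*(t)=-\sgn A(t),\quad U_\beta(t+1)=U_\beta(t)-\beta_{\mu(t)}A(t).
\end{equation}
If $A(t)=0$, a fair coin gives $a^*(t)$.
The history then moves along the edge of the de~Bruijn graph which appends $a^*(t)$ and deletes the oldest action.
This graph is strongly connected, and two edges enter and leave each node.
An Euler circuit uses each of its $2P$ edges once.

The initial history is arbitrary. The initial utilities are $U_\beta(0)=N\beta\cdot q(0)$ with any $q(0)\in{\mathbb R}^P$; the usual choice is $q(0)=0$.
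The population is {\it complete} if each of the $2^{PS}$ lists is held by the same number of agents, and this number is at least two.
It is {\it random} if all strategies are drawn uniformly and independently.
Outside Theorem \ref{t4} and its proof the population is complete.

\section{Phenomenology}

\begin{theorem}\label{t1}
For a complete population, any $m\ge1$, $S\ge2$ and $q(0)$, the game almost surely enters a deterministic cycle after finitely many steps.
On this cycle the history repeats one Euler circuit.
There are pairwise different numbers $x_\mu>0$ such that the demand at successive visits to $\mu$ alternates between $Nx_\mu$ and $-Nx_\mu$.
In particular, $A(t)$ has least period $2^{m+1}$.
\end{theorem}

We call the $x_\mu$ the {\it levels} of the cycle.
Proposition \ref{p1} below characterizes all cycles.
The variance of demand on a cycle is $\sigma^2=N^2|x|^2/P$, where $|x|$ is the Euclidean norm.

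\begin{theorem}\label{t2}
For $S=2$ every cycle satisfies
\begin{equation}
\frac{N^2}{4P}\le\sigma^2\le\frac{N^2}{3P}\,(1-4^{-P}).
\end{equation}
The upper bound is attained exactly when the levels are $\frac12,\frac14,\ldots,2^{-P}$. Such cycles exist for every Euler circuit and every assignment of these levels to histories.
The cycles for $S=3$ are those for $S=2$ with $U/N$ and $A/N$ multiplied by $3/2$.
\end{theorem}

These bounds would allow all levels to be of order $P^{-1/2}$. The next result excludes this.

\begin{theorem}\label{t3}
There are absolute constants $C,\varepsilon>0$ such that, for $S\in\{2,3\}$, every $m$ and every cycle,
\begin{equation}
\sum_{\mu:\,x_\mu<y}x_\mu^2\le Cy^{\varepsilon}\qquad(y>0).
\end{equation}
\end{theorem}

Since $\frac14\le|x|^2\le1$, any prescribed fraction less than one of the variance comes from steps with $|A|\ge cN$, where $c>0$ depends only on that fraction.
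Each period contains between $2$ and $2/c^2$ such steps.
Thus peaks have height of order $N$ and frequency of order $2^{-m}$, uniformly in $m$.

Written in terms of $U/N$ and $A/N$, the cycles do not depend on $N$. They also govern large random populations in the following sense.

\begin{theorem}\label{t4}
Fix $m$ and $S$, take a random population and let $N\to\infty$.
\begin{itemize}
\item[(a)] Fix $q(0)$ outside a certain countable union of hyperplanes, and let $T_N=o(\sqrt N)$.
With probability tending to one, up to time $T_N$ the game has the same histories as the complete game, and the same $A/N$ up to $o(1)$.
\item[(b)] Let $q(0)=0$. Add to each $A(t)$ an independent variable uniform on $[-N\lambda_N,N\lambda_N]$, where $\lambda_N\to0$ and $N^{1/4}\lambda_N\to\infty$.
Fix $R,\rho>0$. Call $t$ locked if on $[t,t+R]$ the game has the same histories as some cycle of Theorem \ref{t1}, and the same $A/N$ up to $\rho$. Then, in probability,
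\[
\liminf_{T\to\infty}\frac1T\sum_{t<T}\Prob[\,t\mbox{ is locked}\mid\mbox{strategies}\,]\longrightarrow1 .
\]
\end{itemize}
\end{theorem}

\section{The state and its Lyapunov function}

At all times $U_\beta(t)=N\beta\cdot q(t)$, where
\begin{equation}
q(t+1)=q(t)-v_\mu(t)\,e_\mu,\qquad \mu=\mu(t),\qquad v(t)=\frac1N\sum_n\alpha_n'(t),
\end{equation}
and $e_\mu$ is a coordinate vector.
Hence the state $(\mu,q)$ is a Markov chain. Put
\begin{equation}
\Phi(q)=\E\max(\beta^1\cdot q,\ldots,\beta^S\cdot q),\qquad L(q)=|q|^2-\Phi(q),
\end{equation}
with independent uniform strategies $\beta^1,\ldots,\beta^S$. This expectation is also the average over the agents.
Therefore $v\cdot q=\Phi(q)$, and $v\cdot z\le\Phi(z)$ for every $z$, with equality exactly when all active strategies are also optimal at $z$.
The function $\Phi$ is invariant under the reflection $\pi_\mu$ which changes the sign of coordinate $\mu$.

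Call $q$ {\it regular} if the $2^P$ numbers $\beta\cdot q$ are different, that is, if $\xi\cdot q\ne0$ for all non-zero $\xi\in\{0,\pm1\}^P$.
The regular points with a given order of these numbers form a {\it cell}.
On a cell $v$ equals the constant vector $F(q)=\nabla\Phi(q)$.
Different cells have different $F$, because any two strategies make up the whole list of some agent.

\begin{lemma}\label{l1}
Consider a step from $(\mu,q)$ to $q'$, with any resolution of ties.
\begin{itemize}
\item[(i)] $L(q)-L(q')=\Phi(\pi_\mu q')-v\cdot\pi_\mu q'\ge0$.
\item[(ii)] If $q_\mu\ne0$, then $v_\mu\sgn q_\mu\ge2^{-PS}$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $|q|^2-|q'|^2=2q_\mu v_\mu-v_\mu^2$ and
\begin{equation}\label{refl}
\pi_\mu q'=q+(v_\mu-2q_\mu)e_\mu .
\end{equation}
Thus $v\cdot\pi_\mu q'=\Phi(q)-|q|^2+|q'|^2$, which gives (i).

For (ii) assume $q_\mu>0$. Match each agent with one whose list is its image under $\pi_\mu$.
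If both played $-1$, using $\beta$ and $\beta'$, optimality would give $\beta\cdot q\ge\beta'\cdot q+2q_\mu$ and $\beta'\cdot q\ge\beta\cdot q+2q_\mu$, which is impossible.
So no couple contributes negatively.
A couple whose lists consist of some $\beta$ and $\pi_\mu\beta$ contributes $2$.
\end{proof}

Since $\Phi(q)\le\sqrt S\,|q|$, part (i) shows that $q(t)$ is bounded.
It also stays in $q(0)+N^{-1}{\mathbb Z}^P$.
The chain therefore has finitely many accessible states and almost surely enters a closed communicating class.
On that class $L$ is constant.

\section{Analysis of periodicity}

\subsection{Disappearance of ties}

Fix a closed class and a state $(\mu,q)$ in it.
Call an agent {\it undecided} if two of its best strategies disagree at $\mu$.
If there is one such agent, there are at least four: its list can be reordered, and each list occurs at least twice.

For every resolution of ties we have $L(q')=L(q)$. By Lemma \ref{l1}, all active strategies are then optimal at the point (\ref{refl}).
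An undecided agent playing $+1$ thus forces $v_\mu\ge2q_\mu$, and one playing $-1$ forces $v_\mu\le2q_\mu$.
Let exactly one undecided agent play $+1$, or let exactly two do so.
Both choices force $v_\mu=2q_\mu$, although they give different values of $v_\mu$.
Hence nobody is undecided.

In particular $q_\mu\neq0$, so $A\neq0$ by Lemma \ref{l1}(ii), and the class is a deterministic cycle.
The demands following a visited history add up to zero over the cycle.
Both signs occur among them, so both outgoing edges are used.
By connectivity the cycle uses every edge.

Every $q$ on the cycle is regular.
Indeed, an equality $\xi\cdot q=0$ would persist until the first visit to a history $\mu$ with $\xi_\mu\ne0$.
An agent holding just $\beta$ and $\beta'$, where $\beta-\beta'=2\xi$, would then be undecided.

\subsection{Representation of cycles as Euler circuits}

Equality in Lemma \ref{l1}(i) now says that $F(q')=\pi_\mu F(q)$.
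Together with part (ii) this gives $F(q(t))=s(t)\circ x$.
Here $x$ is a fixed positive vector, $s(t)$ is the vector of signs of $q(t)$, and $\circ$ is the coordinatewise product.
A visit to $\mu$ reverses $s_\mu$ and no other sign, so the two exits from each node are used alternately.
The vector $c=2q(t)-F(q(t))$ is constant.

A periodic walk with alternating exits is an Euler circuit \cite{pddk}; we recall why.
Extend the walk periodically to all integer times. Let $p$ be the shortest time between two uses of one edge, attained at $t$ and $t+p$ by an edge leaving $\mu$.
The other exit from $\mu$ is used in between.
So $\mu$ is entered at least three times during the steps $t-1,\ldots,t+p-1$, and two entries use the same edge.
By minimality these are the steps $t-1$ and $t+p-1$.
Repeating the argument shows that the walk has period $p$.
A period contains every edge and none twice, so $p=2P$.

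Define the {\it points of the cycle} by
\begin{equation}\label{points}
z(t)=2s(t)\circ q(t)=x+s(t)\circ c .
\end{equation}
They are positive and satisfy $F(z(t))=x$, so they lie in one cell.
Write $i,j$ for histories and $\gamma_j=|c_j|<x_j$.
Each visit to $j$ switches $z_j$ between $x_j+\gamma_j$ and $x_j-\gamma_j$.

\begin{lemma}\label{l2}
For $i\ne j$ we have $|\gamma_i-\gamma_j|<|x_i-x_j|$. At some point of the cycle, $|z_i-z_j|\ge|x_i-x_j|$.
\end{lemma}

\begin{proof}
Among the visits to $i$ or $j$, some visit to $i$ is followed by a visit to $j$.
Before the first and after the second, $z_i-z_j$ takes the two values $x_i-x_j\pm a$, where $|a|\ge|\gamma_i-\gamma_j|$.
These values are non-zero and have the same sign.
\end{proof}

The levels are therefore different, and Theorem \ref{t1} is proved.
We have also obtained one direction of the following statement. The other follows by substitution into the update rule.

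\begin{proposition}\label{p1}
Take an Euler circuit, and let $-s_\mu(t)$ be the action appended at its first exit from $\mu$ at or after time $t$.
Take a cell ${\mathcal C}\subset(0,\infty)^P$ on which $F=x$, and a vector $c$ with $x+s(t)\circ c\in{\mathcal C}$ for all $t$.
Then $q(t)=\frac12(s(t)\circ x+c)$ is a cycle of the game. Every cycle has this form.
\end{proposition}

\subsection{Variance and preferred levels}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $S=2$, and let $k(\beta)$ be the rank of $\beta\cdot z$, counted from below, at a point $z$ of the cycle.
The strategy of rank $k$ is used by a fraction $(2k-1)4^{-P}$ of the agents. Hence
\begin{equation}\label{rank}
x_\mu=F_\mu(z)=\E[\beta_\mu w(\beta)],\qquad w(\beta)=(2k(\beta)-1)2^{-P}-1 .
\end{equation}
Bessel's inequality gives $|x|^2\le\E w^2=(1-4^{-P})/3$, as in the classical bound on the mean range \cite{plackett}.
Equality means that $w(\beta)=\beta\cdot x$. The subset sums of $2^Px$ are then $0,1,\ldots,2^P-1$, which forces its entries to be $1,2,4,\ldots$
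Conversely, a vector $x$ with these entries is regular and satisfies $F(x)=x$. Proposition \ref{p1} applies to it with $c=0$ and any circuit.

Szarek's inequality \cite{szarek} states that $\E|\sum a_k\epsilon_k|\ge(\frac12\sum a_k^2)^{1/2}$ for independent fair signs $\epsilon_k$.
It gives $|x||z|\ge\Phi(z)=\frac12\E|(\beta^1-\beta^2)\cdot z|\ge\frac12|z|$, which is the lower bound.

By symmetry $\Phi$ is half the expected range of the numbers $\beta^1\cdot z,\ldots,\beta^S\cdot z$.
The range of three numbers is half the sum of their pairwise distances.
Passing from $S=2$ to $S=3$ thus multiplies $\Phi$ by $3/2$.
\end{proof}

The cycles with levels $2^{-k}$ have the peak $N/2$ predicted in ref.~\cite{ww}, and any history can carry it.
There are other cycles. For $m=S=2$ take
\begin{equation}
x=\tfrac1{64}(29,19,11,5).
\end{equation}
Its sixteen subset sums are different. The ranks of the subsets containing each entry add up to $97,87,79,73$, so eqn~(\ref{rank}) gives $F(x)=x$.
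The peak is now $29N/64$.

These levels are reached from $q(0)=0$ with positive probability.
Let the first four steps visit four different histories.
At the $k$-th step a fraction $2^{-k}$ of the agents is undecided and the others cancel.
Their coins can produce either of the values $A/N=\pm x_k/2$, after which only signs change.

\section{Analysis of peaks}

Here we prove Theorem \ref{t3}. It suffices to take $S=2$. Fix a cycle.
Let $\xi_j$ be independent, equal to $0$ with probability $\frac12$ and to $\pm1$ with probability $\frac14$ each.
At every point $z$ of the cycle,
\begin{equation}\label{chow}
x_j=\E[\xi_j\sgn Y],\qquad Y=\xi\cdot z,\qquad |z|^2\le4|x|^2\le\tfrac43 .
\end{equation}

The idea is as follows. If many levels are close to a small number $y$, the right side of the first equation is approximately a strictly convex function of $z_j$.
Such a function cannot equal $z_j$ at many different places.
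We show that neither the offsets $\gamma_j$ nor the fine structure of the law of $Y$ can compensate for the convexity.

Let $\varepsilon>0$ be a sufficiently small absolute constant, and put $\eta=y^\varepsilon$.
All asymptotics refer to $y\to0$ and are uniform in $m$ and in the cycle.
We write $a\preceq b$ if $a\le y^{-C\varepsilon}b$ for small $y$, with $C$ independent of $\varepsilon$.

We shall prove that for small $y$ the interval $[y,2y]$ contains fewer than $y^{-2+\varepsilon}$ levels. Summing over dyadic intervals then gives the theorem.
Suppose the contrary. Then $[y,2y]$ has a subinterval $[x_*,x_*+\eta y]$ such that the set $J$ of histories with levels in it satisfies
\begin{equation}
y^{-2}\preceq|J|\le y^{-2}.
\end{equation}

\subsection{Offsets of nearby levels}

A {\it $d$-cluster} is a subset of $J$ with at least $y^{-1/2}$ elements whose levels lie in an interval of length $2d$.

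\begin{lemma}\label{l3}
In a $d$-cluster all $\gamma_j\le4d$, so its $z_j$ differ by at most $10d$.
In any family of disjoint pairs, each contained in some $d$-cluster, only $O(\log(1/y))$ pairs have an element with $\gamma_j>y^5d$.
\end{lemma}

\begin{proof}
Take $b\ge1$ disjoint pairs $(i,j)$ with $|x_i-x_j|,\gamma_i,\gamma_j\le D$ and $\gamma_i\ge\rho$.
For each such $i$ take the points just before and after one visit to $i$, and let $\bar z$ be the average of these $2b$ points.
Let $\xi\in\{0,\pm1\}^P$ be non-zero at one of these $i$.
Then $\xi\cdot z$ has constant sign and changes by at least $2\rho$ at that visit, so $|\xi\cdot\bar z|\ge\rho/b$.
The $2^b$ subset sums of the differences $\bar z_i-\bar z_j$ are therefore $\rho/b$ apart.
They lie in an interval of length $3bD$, so
\begin{equation}\label{sep}
2^b-1\le3b^2D/\rho .
\end{equation}
If the largest offset $\gamma$ in a cluster exceeded $4d$, all its offsets would exceed $\gamma/2$ by Lemma \ref{l2}.
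Pairing its elements would contradict (\ref{sep}) with $D=\gamma$ and $\rho=\gamma/2$.
For the second claim take $D=4d$ and $\rho=y^5d$.
\end{proof}

Since $J$ is an $\eta y$-cluster, $z_j=(1+o(1))x_*$ for all $j\in J$.

\subsection{Differences of levels}

For a point $z$ of the cycle put
\begin{equation}
\phi(\tau)=\E e^{2\mathrm{i}\tau Y}=\prod_j\cos^2(z_j\tau),\qquad Q(\rho)=\sup_a\Prob[\,|Y-a|\le\rho\,].
\end{equation}
Appendix A gives
\begin{equation}\label{conc}
Q(\rho)\asymp\rho\int_0^{1/\rho}\phi,\qquad Q(|z_i-z_j|)=O(|x_i-x_j|).
\end{equation}
We say that $z$ is {\it spread at $d$} if $Q(d)=O(d)$, with an absolute constant.
It is then spread at all larger $d$, and $\int_0^a\phi=O(1+ad)$ for all $a>0$.
Let $\delta$ be the least distance between levels in $J$.
By Lemma \ref{l2} and (\ref{conc}), some point $z^0$ of the cycle is spread at $\delta$.

For $d\le y$ define
\begin{equation}
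u(d)=\frac{4x_*^2}{3\pi}\int_0^{\eta/y}\tau^2\phi\,d\tau+\frac2\pi\int_{\eta/y}^{\eta/d}\phi\,d\tau,
\qquad
\ell(d)=\frac1d\int_{\eta/d}^{y^{-3}/d}\frac{\phi}{\tau}\,d\tau .
\end{equation}
Set $u(d)=u(y)$ for $d>y$, and $H=y^{-10}$.
The function $u$ is non-increasing. It is at least a positive constant times $y^2$, because $\phi\ge\frac23$ on $[0,\frac12]$.
If $z$ is spread at $d$ and $d\le d'\le y$, the definitions give
\begin{gather}
u(d)=O(1),\quad u(d/H)=O(H),\quad \ell(d)\preceq1,\quad \ell(d)\preceq u(d/H)-u(d),\label{basic}\\
\ell(d')\preceq u(d)+(d/d')\,\ell(d).\label{transfer}
\end{gather}

\begin{lemma}\label{l4}
Let $z$ be spread at $d\le y$. Take $r$ disjoint pairs $(i,j)$, each contained in one of $K\le r$ given $d$-clusters. Then
\begin{equation}\label{pair}
x_i-x_j=(z_i-z_j)\big(1+(1+o(1))u(d)\big)+d\,E_{ij},
\end{equation}
where
\begin{equation}\label{err}
\frac1r\sum|E_{ij}|\preceq\frac{\sqrt K}{ry}\,\ell(d)+y^3 .
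\end{equation}
\end{lemma}

The proof is in Appendix A.

A {\it scale} is a power of two not exceeding $y$.
Put $\omega(d)=\log[u(d/H)/u(Hd)]$.
The intervals $[d/H,Hd]$ cover each point $O(\log(1/y))$ times. So, if $z$ is spread at $d_1$,
\begin{equation}\label{growth}
\sum_{\text{scales }d\ge d_1}\omega(d)=O(\log^2(1/y)).
\end{equation}

\subsection{The number of scales}

Call a pair in $J$ {\it wide} if at least $y^{-1/2}$ levels lie between its two levels.
Its scale is the $d$ with $d/2<|x_i-x_j|\le d$.
The pair and the histories between its levels form a $d$-cluster, and $d\ge\delta$.

\begin{lemma}\label{l5}
Wide pairs have at most $y^{-3/2}$ different scales.
\end{lemma}

\begin{proof}
Suppose there are more. For each such scale $d$ take a wide pair.
By Lemma \ref{l3}, some $j$ with a level between those of the pair has $\gamma_j\le y^5d$.
One end $i$ of the pair has $|x_i-x_j|>d/4$.
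With $\theta(d)=\gamma_i/|x_i-x_j|$, every point of the cycle satisfies
\begin{equation}\label{two}
\frac{z_i-z_j}{x_i-x_j}=1\pm\theta(d)+O(y^5).
\end{equation}

Call $d$ {\it quiet} for $z$ if $z$ is spread at $d$ and $\omega(d)\le y^{5/4}$.
By (\ref{growth}), at most $y^{-4/3}$ scales at which $z$ is spread fail to be quiet.
At a quiet scale $\ell(d)\preceq y^{5/4}u(d)$, so Lemma \ref{l4} with $r=K=1$ has $E_{ij}=o(u(d))$.
Comparing (\ref{pair}) with (\ref{two}), we see that the sign in (\ref{two}) is minus and
\begin{equation}\label{theta}
\frac{\theta(d)}{1-\theta(d)}=(1+o(1))\,u(d).
\end{equation}
The left side does not depend on the point $z$.

Apply this to $z^0$. At each of our scales which is quiet for $z^0$, both $\theta/y^2$ and $1-\theta$ are bounded below by positive constants.
By (\ref{two}) and (\ref{conc}), {\it every} point of the cycle is spread at these scales.
The logarithm of (\ref{theta}) ranges over an interval of length $O(\log(1/y))$, which we divide into pieces of length $\eta$.
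This yields a set ${\mathcal D}$ of at least $y^{-7/5}$ of these scales on which $\theta/(1-\theta)$ is constant up to a factor $1+o(1)$.

Now let $d$ be a median of ${\mathcal D}$, with its $i,j$ and $\theta$.
Of the two points just before and after a visit to $i$, let $z$ be the one with larger $|z_i-z_j|$.
The set ${\mathcal D}$ contains scales quiet for $z$ both above $Hd$ and below $d/H$.
Using (\ref{theta}) at these two scales, we obtain for this $z$
\begin{equation}\label{small}
\int_{\eta/(Hd)}^{\eta H/d}\phi\,d\tau=o(\theta).
\end{equation}

We contradict (\ref{small}) by finding gaps between the subset sums of $z$.
Let $X=\sum_l z_lb_l$, with independent fair bits $b_l$.
A value of $X$ with $b_i\ne b_j$ has a partner within $10d$, obtained by exchanging these bits.
Between the two partners there are consecutive values of $X$ at which $b_i$ changes in the same direction as it does from the lower partner to the upper one.
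Switching $z_i$ moves these values towards each other by $2\gamma_i$ and preserves their order.
Hence they are more than $2\gamma_i$ apart.

Let $h_a$ be the density of $X$ plus an independent variable uniform on $[-a,a]$.
Divide the line into intervals of length $d$, and keep those intervals $B$ which contain a value with $b_i\ne b_j$.
Within $10d$ of each $B$ there is a segment of length $\gamma_i$ on which $h_{\gamma_i/2}=0$ and $h_{11d}\ge\Prob[X\in B]/(22d)$.
These segments have bounded overlap.
The kept intervals have total probability at least $\frac12$. Since $X$ has variance at most $1$, some $O(1/d)$ of them have total probability at least $\frac14$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{holes}
\int(h_{\gamma_i/2}-h_{11d})^2\ge c_1\frac{\gamma_i}{d^2}\sum_B\Prob[X\in B]^2\ge c_2\theta,
\end{equation}
with absolute $c_1,c_2>0$.

By Plancherel's theorem, the left side is a constant times
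\[
\int_0^\infty\phi(\tau)\,\big(\sinc(\gamma_i\tau)-\sinc(22\tau d)\big)^2\,d\tau,\qquad \sinc a=\frac{\sin a}{a}.
\]
The squared factor is $O(\min\{1,(\tau d)^2,(\gamma_i\tau)^{-2}\})$.
Since $\int_0^a\phi=O(1+ad)$, the range $\tau<\eta/(Hd)$ contributes $O(H^{-2})$, and the range $\tau>\eta H/d$ contributes $O(1/(\theta^2\eta H))$.
Both are $o(\theta)$, and so is the remaining part by (\ref{small}).
This contradicts (\ref{holes}).
\end{proof}

\subsection{Comparison of three scales}

From now on $z=z^0$.
Call a wide pair of scale $d$ {\it tight} if both its offsets are at most $y^5d$.
For $r$ disjoint tight pairs of scale $d$, lying in $K\le r$ $d$-clusters, Lemma \ref{l4} gives
\begin{equation}\label{main}
u(d)\preceq\frac{\sqrt K}{ry}\,\ell(d).
\end{equation}

Consider a family of $\succeq y^{-2}$ disjoint wide pairs.
By Lemmas \ref{l3} and \ref{l5}, only $O(y^{-3/2}\log(1/y))$ of them are not tight.
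Let $r(d)$ count its tight pairs of scale $d$.
Eqns (\ref{main}) and (\ref{basic}) give $y\sqrt{r(d)}\preceq e^{\omega(d)}-1$.
Also $y\sqrt{r(d)}\le1$, so $y\sqrt{r(d)}\preceq\omega(d)$.
By (\ref{growth}), $\sum_d\sqrt{r(d)}\preceq y^{-1}$, whereas $\sum_dr(d)\succeq y^{-2}$. Therefore
\begin{equation}\label{rich}
r(d)\succeq y^{-2}\quad\mbox{for some scale }d .
\end{equation}

A {\it $k$-block} consists of $3k$ consecutive levels of $J$, where $k\ge y^{-1/2}$.
Pair its first $k$ levels, in order, with its last $k$ levels.
These pairs are wide and all straddle the middle third. Those of scale $d$ thus lie in one $d$-cluster.
Given disjoint $k$-blocks containing $\succeq y^{-2}$ levels in total, choose $d$ by (\ref{rich}).
Since $K\le y^{-2}/k$, eqn~(\ref{main}) becomes
\begin{equation}\label{gain}
u(d)\preceq k^{-1/2}\ell(d).
\end{equation}

This step can be repeated with any $k'=o(k)$, $k'\ge y^{-1/2}$.
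The middle thirds of the blocks containing a pair of scale $d$ have diameter at most $d$, and together they hold at least $r(d)$ levels.
Cut $b=\lfloor k/(3k')\rfloor$ disjoint $k'$-blocks from each middle third.
At least half have diameter at most $2d/b$, and we keep only these.
They still contain $\succeq y^{-2}$ levels, so (\ref{gain}) holds for $k'$ at a scale $d'=O(dk'/k)$.

Start with one block and use successively
\[
k_0=\lfloor|J|/3\rfloor,\qquad k_1=\lceil y^{-4/3}\rceil,\qquad k_2=\lceil y^{-8/9}\rceil .
\]
We obtain scales with $d_1/d_0\preceq y^{2/3}$ and $d_2/d_1\preceq y^{4/9}$.
Eqns (\ref{gain}), (\ref{transfer}) and (\ref{basic}) now yield
\begin{equation}
y^2\preceq u(d_0)\preceq y\,\ell(d_0)\preceq y^{5/3}\ell(d_1)\preceq y^{19/9}\ell(d_2)\preceq y^{19/9}.
\end{equation}
For sufficiently small $\varepsilon$ this is false as $y\to0$. Theorem \ref{t3} is proved.

\section{Randomly drawn strategies}

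We prove Theorem \ref{t4}.
A random population consists of a complete one and a remaining fraction $\nu$ of agents, where $\nu=O(N^{-1/2})$ in probability.
Without noise, $|A/N-F_\mu(q)|\le2\nu$ at regular points.
The values of $F$ lie in the lattice $\Gamma=2^{-PS}{\mathbb Z}^P$.

For (a), exclude those $q(0)$ for which $q(0)+\Gamma$ contains a non-regular point.
The complete game is then deterministic and visits finitely many points, all regular.
While both games have the same history and lie in the same cell, their demands have the same sign by Lemma \ref{l1}(ii). Their vectors $q$ separate by at most $2\nu$ per step.
Since $\nu T_N\to0$ in probability, (a) follows by induction.

For (b), condition on strategies with $\nu=o(\lambda_N^2)$, an event of probability tending to one.
For large $N$ we have $|A|\le2N$, and $A\sgn q_\mu\ge2^{-PS-1}N$ whenever $q_\mu\ne0$.
Hence $q$ stays in $[-2,2]^P$, and the number of successive uses of the same exit from a node is bounded.
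By connectivity, every $W$ consecutive steps visit all histories, for some $W=W(m,S)$.
The noise has a density, so $q(t)$ is almost surely regular for $t\ge W$.

Fix a non-zero $\xi\in\{0,\pm1\}^P$.
Let $w_k$ be the value of $2^{PS}\xi\cdot q$ modulo one at the $k$-th visit, after time $W$, to the support of $\xi$.
Modulo one, $w_{k+1}-w_k$ is the sum of a term $O(\nu)$ and a fresh uniform variable of width $2^{PS+1}\lambda_N$.
For a fixed integer $h\ne0$ and large $N$, the numbers $a_k=|\E e^{2\pi\mathrm{i}hw_k}|$ thus satisfy
\[
a_{k+1}\le(1-\lambda_N^2)\,a_k+O(\nu).
\]
So $\limsup_ka_k=O(\nu/\lambda_N^2)=o(1)$.
By Weyl's criterion, for each fixed $\rho'>0$ and all large $k$, the probability that $w_k$ is within $\rho'$ of zero is at most $2\rho'+o(1)$.
Each value $w_k$ lasts at most $W$ steps.

Consequently, outside an expected long-run fraction $O(\rho')+o(1)$ of times, $|\xi\cdot z|\ge2^{-PS}\rho'$ for all non-zero $\xi$ and all $z\in q(t)+\Gamma$.
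Start the complete game from the state at such a time.
It is deterministic and stays in $(q(t)+\Gamma)\cap[-2,2]^P$, so it enters its cycle within $W'=W'(m,S)$ steps.
As in (a), for large $N$ the noisy game follows it for $W'+R$ steps. Hence $t+W'$ is locked.
Letting $\rho'\to0$ proves (b).

\section{Conclusions}

In a complete population with proportional payoff, the function $L$ never increases.
Once it stops decreasing, each history has its own demand level and the game repeats an Euler circuit.
This gives the period $2\cdot2^m$ and the preferred levels for all $m$ and $S$.
For $S=2$ the crowd--anticrowd value $N^2/(3P)$ is, up to the factor $1-4^{-P}$, the exact maximum of the variance over cycles.
For $S=2,3$ peaks of order $N$ are present on every cycle, however long the memory.

Theorem \ref{t3} does not cover $S\ge4$, and we have not tried to optimize its exponent.
For random populations without noise we have proved nothing about the start $q(0)=0$ or about times of order $\sqrt N$ and beyond, where the long periods of ref.~\cite{jhj} may appear.
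Our results also do not concern the limit with $P/N$ fixed.

\appendix

\section{Fourier estimates}

For a set $I$ of histories, let $Y_I,\phi_I,Q_I$ be defined with the coordinates in $I$ omitted.
We abbreviate $\phi_{\{j\}}$ to $\phi_j$, and likewise for pairs.

\subsection{Concentration}

The relation $Q_I(\rho)\asymp\rho\int_0^{1/\rho}\phi_I$ is Esseen's two-sided estimate, valid for every law with a non-negative characteristic function \cite{esseen}.
Conditioning on the coordinates in $I$, or requiring them to vanish, gives
\begin{equation}\label{remove}
Q\le Q_I\le2^{|I|}Q .
\end{equation}
The variable $Y_I$ is a difference of two independent copies of one variable.
If $p_k$ are the probabilities of that variable on successive intervals of length $\rho$, then $Q_I(\rho)\le4\sum p_k^2\le4\Prob[|Y_I|<\rho]$.

Let $z_i>z_j$, and let $Y^*$ be $Y$ with $\xi_i$ and $\xi_j$ exchanged. By (\ref{chow}),
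\[
x_i-x_j=\tfrac12\E\big[(\xi_i-\xi_j)(\sgn Y-\sgn Y^*)\big]\ge\tfrac14\Prob\big[|Y_{ij}|<z_i-z_j\big].
\]
Here the integrand is non-negative, and we kept only the event $\xi_i=-\xi_j\ne0$.
This proves (\ref{conc}).

For the rest of the appendix $z$ is spread at $d\le y$, and $T=y^{-3}/d$.
Let $G$ be a non-empty subset of a $d$-cluster.
By Lemma \ref{l3}, $\sum_{j\in G}z_j\xi_j$ is always within $10|G|d$ of one of $2|G|+1$ fixed numbers. Hence
\begin{equation}\label{group}
Q_G(d)=O(y^{-4}d),\qquad \int_0^T\phi_G=O(y^{-7}).
\end{equation}

\subsection{High frequencies}

Define $R_j(d)$ by
\begin{equation}\label{split}
x_j=\frac2\pi\int_0^{\eta/d}\phi(\tau)\,\frac{\tan(z_j\tau)}{\tau}\,d\tau+R_j(d).
\end{equation}
We claim that if $I\subset J$ is covered by $K\le|I|$ $d$-clusters, then
\begin{equation}\label{rem}
\frac1d\sum_{j\in I}|R_j(d)|\preceq\frac{\sqrt K}{y}\,\ell(d)+|I|y^3 .
\end{equation}

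Fix a smooth even $\chi$ with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$.
The function $\psi(a)=\sgn a-\frac2\pi\int_0^\infty\chi(\tau)\sin(2\tau a)\,d\tau/\tau$ is $O((1+|a|)^{-2})$.
Since $\E[\xi_j\sin2\tau Y]=\phi(\tau)\tan(z_j\tau)$,
\begin{equation}\label{parts}
|R_j(d)|\le\int_{\eta/d}^T\phi\,\frac{|\tan(z_j\tau)|}{\tau}\,d\tau+\big|\E[\xi_j\psi(TY)]\big| .
\end{equation}
Partition $I$ into at most $K$ sets $G$, each inside a cluster.
Write $\langle h\rangle=d^{-1}\int_{\eta/d}^Th(\tau)\,d\tau/\tau$, so that $\langle\phi\rangle=\ell(d)$.

\medskip\noindent{\it The integral in (\ref{parts}).}
With $\Sigma_G=\sum_{j\in G}\sin^2(z_j\tau)$ we have $\phi\le\phi_Ge^{-\Sigma_G}$.
Hence $\phi\Sigma_G\le\eta^{-1}\phi+|G|e^{-1/\eta}\phi_G$, and (\ref{group}) gives
\begin{equation}\label{sines}
\sum_{j\in I}\langle\phi\sin^2(z_j\tau)\rangle\preceq K\,(\ell(d)+y^{10}).
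\end{equation}

Next put $f(\tau)=\prod_j\cos(z_j\tau)$, so that $\phi=f^2$ and
\[
\sum_jz_j^2\phi_j=f'^2-ff''.
\]
For $|a|\le1$, expand $|f(\tau+\mathrm{i}a)|^2=\prod_j(\cos^2z_j\tau+\sinh^2z_ja)$ and apply (\ref{remove}) to each term. This gives
\[
\int_{-2T}^{2T}|f(\tau+\mathrm{i}a)|^2d\tau=O(y^{-3})\prod_j(1+2\sinh^2z_ja)=O(y^{-3}).
\]
By Cauchy's formula, $\int_0^T|f^{(p)}|^2=O_p(y^{-3})$ for every $p$.

We use the standard interpolation inequality
\[
\|f^{(k)}\|\le C_p\big(\eta^{-k}\|f\|+\eta^{p-k}\|f^{(p)}\|\big),\qquad 0<k<p,
\]
for $L^2$ norms on an interval of length at least one \cite[Ch.~5]{adams}.
With $p$ large in terms of $\varepsilon$, it shows on every such interval $B\subset[0,T]$ that
\[
\int_B\sum_jz_j^2\phi_j\preceq\int_B\phi+y^{12}.
\]
Divide $[\eta/d,T]$ into intervals whose endpoints have ratio between $2$ and $4$. Summing over them gives
\begin{equation}\label{secants}
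\sum_{j\in J}\langle\phi_j\rangle\preceq y^{-2}(\ell(d)+y^{10}).
\end{equation}
Now $\phi\,|\tan z_j\tau|=(\phi\sin^2z_j\tau)^{1/2}\phi_j^{1/2}$.
By the Cauchy--Schwarz inequality, (\ref{sines}) and (\ref{secants}), the integrals in (\ref{parts}) obey the bound (\ref{rem}).

\medskip\noindent{\it The expectation in (\ref{parts}).}
We argue as in the level-one inequality for Boolean functions \cite{odonnell}.
Choose the signs in $V=\sum_{j\in G}\pm\xi_j$ so that $\E[V\psi(TY)]=\sum_{j\in G}|\E[\xi_j\psi(TY)]|$.
Split according to whether $|V|\le\eta^{-1}|G|^{1/2}$, and on the complement condition on the coordinates in $G$.
Hoeffding's inequality and the decay of $\psi$ give
\[
\E[V\psi(TY)]=O\big(\eta^{-1}|G|^{1/2}Q(1/T)+|G|e^{-1/(2\eta^2)}Q_G(1/T)\big).
\]
The second term is $O(y^{10}d)$ by (\ref{group}).
In the first term, $Q(1/T)=O(T^{-1}\int_0^T\phi)=O(d(y^3+\ell(d)))$.
Finally,
\[
\sum_G|G|^{1/2}\le(K|I|)^{1/2}\le\min\{|I|,\sqrt K/y\}.
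\]
This proves (\ref{rem}).

\subsection{Proof of Lemma \ref{l4}}

Subtracting two copies of (\ref{split}), we get
\begin{equation}\label{sub}
x_i-x_j=(z_i-z_j)\,\frac2\pi\int_0^{\eta/d}\phi\Delta\,d\tau+R_i(d)-R_j(d),
\end{equation}
where $\Delta=(\tan z_i\tau-\tan z_j\tau)/((z_i-z_j)\tau)$.

First consider $\eta/y\le\tau\le\eta/d$. Let $G$ be the cluster containing the pair.
The phases $z_l\tau$, $l\in G$, differ by at most $10\eta$.
If $|\sin z_i\tau|\le20\eta$, then $\Delta=1+o(1)$.
Otherwise $|\sin z_l\tau|\ge\eta$ for all $l\in G$, and
\[
\max\{\phi,|\phi\Delta|\}\le\phi_{ij}\le e^{-\eta^2(|G|-2)}\phi_G .
\]
By (\ref{group}), the integral of $\phi\Delta$ over this range equals $(1+o(1))\int_{\eta/y}^{\eta/d}\phi+O(y^{10})$.

For the range $\tau\le\eta/y$ we need a reference history.
Apply (\ref{rem}) with $y$ in place of $d$, $I=J$ and $K=1$.
Together with Lemma \ref{l3}, it gives $l\in J$ with $\gamma_l\le y^6$ and $|R_l(y)|/y\preceq y\,\ell(y)+y^3$.
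Dividing (\ref{split}) by $z_l$ and using (\ref{transfer}), we find
\[
\Big|\frac2\pi\int_0^{\eta/y}\phi\,\frac{\tan z_l\tau}{z_l\tau}\,d\tau-1\Big|\preceq y\,u(d)+y\,\ell(d)+y^3 .
\]
In this range Taylor's formula gives
\[
\Delta-\frac{\tan z_l\tau}{z_l\tau}=\big(\tfrac23+o(1)\big)x_*^2\tau^2 .
\]

Adding the two ranges, we obtain $\frac2\pi\int_0^{\eta/d}\phi\Delta=1+(1+o(1))u(d)$, up to an error $\preceq y\,\ell(d)$.
Insert this into (\ref{sub}) and apply (\ref{rem}) to the $2r$ elements of the pairs.
Since $|z_i-z_j|\le10d$ and $y\le\sqrt K/(ry)$, eqns (\ref{pair}) and (\ref{err}) follow. \qed

\section{Main symbols}

\begin{tabular}{ll}
$q$ & -- state vector, with $U_\beta=N\beta\cdot q$\\
$\Phi,\ F$ & -- mean best utility divided by $N$, and its gradient\\
$L$ & -- Lyapunov function\\
$x_\mu$ & -- demand level of the history $\mu$\\
$z,\ \gamma_j$ & -- point of a cycle and its offsets, $z_j=x_j\pm\gamma_j$\\
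$\phi,\ Q$ & -- characteristic function of $2Y$, concentration function of $Y$\\
$u(d),\ \ell(d)$ & -- weighted integrals of $\phi$ below and above $\eta/d$
\end{tabular}

\end{document}
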